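# Polyhedral Control Lyapunov Functions and Explicit Controllers Can Miss the Min-Max Optimum: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what polyhedral control Lyapunov function (CLF) design can converge to as its templates are refined. We consider uncertain linear systems with rational polyhedral data and a robustly contractive domain. Two functions $f$ and $g$ occur, on a rational affine section, as the min-max infinite horizon cost and as the infimum of all polyhedral robust CLFs if and only if they are convex and Lipschitz, $0\le f\le g$, $f$ is lower semicomputable, and $g$ is upper semicomputable. Every such pair is realized by a stable plant with one input and one additive disturbance. For this plant, $g$ is also the infimal cost of all semialgebraic controllers, even with real-valued memory. Thus, constraints may be robustly satisfiable forever although every piecewise affine, ReLU network, or finite horizon predictive controller violates them by a fixed total amount. Moreover, no algorithm can estimate the error of a given CLF.

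**Keywords:** Linear Systems, Control Lyapunov Functions, Polyhedral Computing, Min-Max Control, Explicit Control, Computability

## 1 Introduction

The infinite horizon cost of a min-max control problem is usually approached from two sides. Dynamic programming and min-max model predictive control (MPC) without a terminal cost give lower bounds [21,23]. Robust control Lyapunov functions (CLFs) give upper bounds, together with controllers that achieve them.

Houska, Müller, and Villanueva [12] extended the vertex conditions of Gutman and Cwikel [10] and showed that the polyhedral robust CLFs with a given face configuration can be optimized by one convex program. They proposed to use these CLFs to approximate the solution of the min-max Hamilton-Jacobi-Bellman (HJB) equation, and they left open how the accuracy of the result can be verified. They later proved that configuration-constrained polytopes approximate all compact convex sets [13]. However, an approximation of a CLF need not be a CLF. It therefore remains to ask what the best bound over all templates is, and whether a richer class of certificates or controllers would do better.

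Several computational limits are known in this area. Verifying control invariance of a polytope in facet representation is coNP-complete [22]. Undecidability is known for stability of linear MPC [16], boundedness of switched systems [4], safety games with a non-convex choice of moves [14], and existence of polyhedral invariants of guarded programs [19]. Orbits of linear maps can lack semialgebraic safety certificates [7], and values of probabilistic automata cannot be approximated [5,17]. On the other hand, maximal robust control invariant sets of linear systems can be approximated if the constraints may be perturbed [20]. None of these results addresses the performance that can be certified or attained in a fully observed problem with linear dynamics and convex cost.

### 1.1 Contribution

The main result, Theorem 1, characterizes all pairs formed by the min-max HJB solution and the best polyhedral CLF bound. Apart from order, convexity, and Lipschitz continuity, the only restriction is that the first can be enumerated from below and the second from above. The gap between them can be a loss of actual performance, which no semialgebraic dynamic controller avoids. Corollaries 1 and 2 give the consequences for explicit control and invariant sets. Corollary 3 answers the verification question of [12] in the negative.

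The proof uses several known ideas. Diophantine equations have been encoded in matrix products before, see for example [2]. The accumulation of very small effects by repetition goes back to [5,8], and the counting argument in Lemma 2 follows [6,9]. Characterizations by semicomputability are familiar from symbolic dynamics [11]. What is needed in addition is a way to extract Diophantine witnesses from both players, including a controller that may mix its decisions, using only a convex stage cost.

### 1.2 Overview

- Section 2 defines the problem class and the cost functions to be compared.
- Section 3 shows how a linear plant implements a game with finitely many adversarial moves.
- Section 4 constructs a particular game and proves the main theorem.
- Section 5 derives consequences and gives conditions that exclude a gap.
- Section 6 concludes the paper.

### 1.3 Preliminaries and Notation

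We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, $\|\cdot\|_{\rm op}$ for the induced operator norm, and $(t)_+=\max\{t,0\}$. The function $I_X$ is $0$ on $X$ and $\infty$ elsewhere, and $\oplus$ is the Minkowski sum. We fix $d\ge1$, set $\Theta=[-1,1]^d$, and write $\hat\theta=(1,\theta)\in\mathbb R^{d+1}$, with coordinates numbered from $0$.

A set is *enumerable* if an algorithm lists its elements. A Lipschitz function $f$ on a rational polytope is *lower semicomputable* if the set of rational pairs $(\theta,t)$ with $t<f(\theta)$ is enumerable. It is *upper semicomputable* if $-f$ is lower semicomputable.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A map is semialgebraic if its graph is. Such maps may be discontinuous. We use two classical results.

**(F1)** [18] For every enumerable $S\subseteq\mathbb N^l$, one can construct an integer polynomial $P$ such that $s\in S$ if and only if $P(s,\nu)=0$ for some vector $\nu$ of natural numbers.

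**(F2)** [1] Sets defined by first-order formulas over the ordered field of reals are semialgebraic, and sentences with rational coefficients are decidable. Fix the number of free variables. Then an existential formula with $v$ quantified variables and $s$ polynomials of degree at most $\Delta\ge2$ is equivalent to a quantifier-free formula whose polynomials have number and degree at most $(s\Delta)^{O(v)}$. Moreover, $s$ polynomials of degree at most $\Delta$ in a fixed number of variables have at most $(s\Delta)^{O(1)}$ sign patterns.

## 2 Robust Control Lyapunov Functions

This section introduces a polyhedral instance of the setting of [12, Section 4.3].

### 2.1 Uncertain Linear Systems

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad (A_k,B_k,w_k)\in\mathbb D,$$
with constraints $x_k\in\mathbb X$, $u_k\in\mathbb U$, stage cost $L$, and target set $X_{\sf s}$.

**Definition 1.** A problem is *admissible* if the following conditions hold.

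1. The sets $\mathbb X,\mathbb U,\mathbb D,X_{\sf s}$ are non-empty rational polytopes with $(0,0)\in\mathbb X\times\mathbb U$ and $X_{\sf s}\subseteq\operatorname{int}\mathbb X$. The cost $L\ge0$ is a maximum of finitely many rational affine functions.
2. Every $x\in X_{\sf s}$ has an input $u\in\mathbb U$ with $L(x,u)=0$ and all successors in $X_{\sf s}$.
3. For some rational $\lambda\in[0,1)$, every $x\in\mathbb X$ has an input $u\in\mathbb U$ with all successors in $X_\lambda$, where $X_t:=t\mathbb X\oplus(1-t)X_{\sf s}$.

The Bellman operator is
$$(\mathcal TM)(x)=\min_{u\in\mathbb U}\ \max_{(A,B,w)\in\mathbb D}\ L(x,u)+I_{\mathbb X}(x)+M(Ax+Bu+w).$$
It is monotone and preserves closed convexity and polyhedrality. As in [12], a *robust CLF* is a closed convex function $M\ge0$ with compact domain that vanishes somewhere and satisfies $M\ge\mathcal TM$. It is *polyhedral* if its epigraph is a polyhedron. If $M$ is a robust CLF, then so is $\mathcal TM$.

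Let $\bar L$ be the maximum of $L$ on $\mathbb X\times\mathbb U$. A convex combination of the inputs from Conditions 2 and 3 steers $X_t$ into $X_{\lambda t}$ at cost at most $t\bar L$. Hence
$$M_0(x):=\frac{\bar L}{1-\lambda}\,\min\{t\in[0,1]\mid x\in X_t\},\qquad x\in\mathbb X,$$
extended by $\infty$, is a polyhedral robust CLF.

### 2.2 Optimal, Certifiable, and Implementable Costs

A *controller* is any causal rule that chooses $u_k\in\mathbb U$. Its *cost* from $x_0$ is the supremum of $\sum_k \big(L(x_k,u_k)+I_{\mathbb X}(x_k)\big)$ over all uncertainty sequences.

**Definition 2.** A controller is *semialgebraic* if it has the form
$$u_k=\kappa(x_k,\omega_k),\qquad \omega_{k+1}=\Phi(x_k,\omega_k),$$
with semialgebraic maps $\kappa,\Phi$, any finite memory dimension, and any real initial memory $\omega_0$.

This class contains piecewise affine and piecewise polynomial laws as well as feedforward and recurrent ReLU networks. It also contains every MPC scheme that solves a fixed finite linear, quadratic, semidefinite, or polynomial program with a semialgebraic tie-breaking rule.

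We compare the functions
$$M^\star:=\sup_N\mathcal T^N0,\qquad M^{\rm poly}:=\inf\{M\mid M\text{ is a polyhedral robust CLF}\},\qquad M^\infty:=\inf_N\mathcal T^NM_0,$$
and the infimal cost $J^{\rm sa}$ of semialgebraic controllers. All infima are pointwise. No choice of templates in [12] gives a bound below $M^{\rm poly}$.

**Proposition 1.** *For an admissible problem, $M^\star$ is the smallest robust CLF, solves $M^\star=\mathcal TM^\star$, and is the minimal cost over all controllers. Moreover,*
$$0\le M^\star\le J^{\rm sa}\le M^{\rm poly}\le M^\infty.\tag{1}$$
*The functions $M^\star$, $M^{\rm poly}$, and $M^\infty$ are convex and Lipschitz on $\mathbb X$. The first is lower semicomputable and the second is upper semicomputable.*

*Proof.* The functions $\mathcal T^N0$ increase with $N$ and lie below every robust CLF and below the cost of every controller. For fixed $x$, take a cluster point of the minimizing inputs in $(\mathcal T^N0)(x)$. By monotonicity and lower semicontinuity, this input shows that $\mathcal TM^\star(x)\le M^\star(x)$. The reverse inequality follows from monotonicity.

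For any robust CLF $M$, the feedback that selects the minimizer of least Euclidean norm in $\mathcal TM$ has cost at most $M$. By (F2), it is semialgebraic if $M$ is polyhedral. This proves the first sentence and (1).

The convex envelope $M$ of two polyhedral robust CLFs is again one, since $\mathcal TM$ is convex and lies below both. Thus $M^{\rm poly}$ is the infimum of a downward directed family of convex functions, and hence convex. It also equals the infimum of $\mathcal TM$ over the polyhedral robust CLFs $M\le M_0$.

Since $X_\lambda\subseteq\operatorname{int}\mathbb X$, every point of a fixed bounded neighborhood of $\mathbb X$ can be robustly steered into $\mathbb X$. For a robust CLF $M\le M_0$, the expression for $\mathcal TM$ without the term $I_{\mathbb X}(x)$ is therefore convex and bounded on this neighborhood, uniformly in $M$. Consequently, these functions $\mathcal TM$ share a Lipschitz constant on $\mathbb X$, which $M^\star$, $M^{\rm poly}$, and $M^\infty$ inherit.

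Finally, let $x$ and $t$ be rational. Then $(\mathcal T^N0)(x)$ is the value of a rational linear program. For each $v$, the existence of a polyhedral robust CLF with at most $v$ vertices and $M(x)<t$ is decidable by (F2). This gives both semicomputability statements. ∎

## 3 Games Implemented by Delay Lines

This section reduces the construction of a control problem to that of a simpler object.

### 3.1 Letter Games

A *letter game* consists of functions $\ell_1,\dots,\ell_{n_\ell}:\mathbb R^r\times\mathbb R^r\to\mathbb R_+$. Each is a maximum of finitely many rational affine functions and satisfies $\ell_j(0,0)=0$. In step $k$, the adversary announces a letter $j_k$. The controller then moves from $s_k$ to any $s_{k+1}\in[-1,1]^r$ and pays $\ell_{j_k}(s_k,s_{k+1})$.

A *strategy* from $s_0$ specifies $s_{k+1}$ as a function of $j_0,\dots,j_k$. Its cost is the supremum of the total payment over all letter sequences. A strategy is *stabilizing* if $s_k\to0$ uniformly in the letters. It is *semialgebraic* if $s_k$ is a semialgebraic function of a vector $\omega_k$ that evolves as $\omega_{k+1}=\Phi_{j_k}(\omega_k)$, with semialgebraic maps $\Phi_j$.

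### 3.2 Delay Line Problems

A *delay line problem* has the state $x=(\bar u,\bar w)\in\mathbb R^H\times\mathbb R^H$ and the dynamics
$$\bar u^+=(u,\bar u_1,\dots,\bar u_{H-1}),\qquad \bar w^+=(w,\bar w_1,\dots,\bar w_{H-1}),\qquad u,w\in[-1,1].$$
Its constraint and target sets are
$$\mathbb X=\{|\bar u_l|\le2^l,\ |\bar w_l|\le1+2^l\text{ for all }l\},\qquad X_{\sf s}=\{0\}\times[-1,1]^H.$$
Its stage cost is the largest violation of finitely many rational inequalities,
$$L(x)=\max_i\,(G_ix-h_i)_+,\qquad h_i>0,$$
and is required to vanish on $X_{\sf s}$.

Such a problem is admissible with $\lambda=1/2$, as the input $u=0$ shows. Its system matrix is nilpotent, and no input or disturbance can make the state leave $\mathbb X$.

**Lemma 1.** *For every letter game, one can construct a delay line problem and an injective rational affine map $\iota_0:[-1,1]^r\to\mathbb X$ with the following properties.*

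1. *A controller with cost $V$ from $\iota_0(s_0)$ induces a strategy with cost at most $V$ from $s_0$. If the controller is semialgebraic, so is the strategy.*
2. *If a strategy has cost $V$ from $s_0$, then $M^\star(\iota_0(s_0))\le V$. If it is stabilizing, then also $M^\infty(\iota_0(s_0))\le V$.*

*Proof.* Set $H=2r+n_\ell+1$. Let $\pi^j\in\{\pm1\}^{2r+j+1}$ equal $+1$ exactly at the positions $r+1$ and $2r+j+1$. With a rational $K>0$ that bounds all $\ell_j$ on $[-1,1]^{2r}$, define
$$L(x)=\max_j\Big(\ell_j\big((\bar u_{r+j+l})_{l=1}^r,(\bar u_l)_{l=1}^r\big)-K\sum_{l=1}^{2r+j+1}(1-\pi^j_l\bar w_l)\Big)_+ .$$
This function vanishes on $X_{\sf s}$, and the expressions inside the outer parentheses are negative at the origin. So it has the required form.

Suppose that $\|\bar u\|\le1$ and $\bar w\in\{\pm1\}^H$. Then $\bar w$ begins with at most one pattern $\pi^j$. If it does, $L(x)$ equals the corresponding value of $\ell_j$. Otherwise, $L(x)=0$.

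Let $\iota_0(s)$ be the state with $\bar u=(s,0)$, $\bar w_{r+1}=1$, and all other entries of $\bar w$ equal to $-1$.

For the first statement, encode the letter $j$ by a disturbance block consisting of $j-1$ values $-1$, one value $+1$, and $r$ values $-1$. Let $s_{k+1}$ be $(\bar u_1,\dots,\bar u_r)$ at the end of the block for $j_k$. At that time, $\bar w$ begins with $\pi^{j_k}$, and the stage cost is $\ell_{j_k}(s_k,s_{k+1})$. This defines a strategy of cost at most $V$. For a semialgebraic controller, the transition of the plant state and the memory over a block is a finite composition of semialgebraic maps.

For the second statement, consider disturbances in $\{\pm1\}$. Call a time a *mark* if $\bar w_1=1$ at that time, and count the time $-r$ as the first mark. As long as all gaps between marks lie in $\{r+1,\dots,r+n_\ell\}$, read a gap $r+j$ as the letter $j$. Starting at the mark that closes the gap, apply the entries of the strategy's answer as $r$ consecutive inputs, in reverse order. All other inputs are zero. From the first mark that closes an invalid gap, apply zero forever.

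A pattern can match only $r$ steps after a mark that closes a valid gap. The two stored vectors are then consecutive states of the strategy, or both are zero. Thus the total cost is at most $V$. If the strategy is stabilizing, the inputs tend to zero uniformly, since valid gaps have bounded length. In this case, $M_0(x_N)\to0$ uniformly.

By convexity, every maximum over $w$ in $\mathcal T^N0$ and $\mathcal T^NM_0$ is attained at $\pm1$. Backward induction therefore gives $\mathcal T^N0(\iota_0(s_0))\le V$ and, in the stabilizing case, $\mathcal T^NM_0(\iota_0(s_0))\le V+o(1)$. ∎

## 4 Characterization of the Gap

This section constructs a letter game for any pair of functions of the following kind.

**Assumption 1.** The functions $f,g:\Theta\to\mathbb R$ are convex and Lipschitz and satisfy $0\le f\le g$. Moreover, $f$ is lower semicomputable and $g$ is upper semicomputable.

### 4.1 A Test That Semialgebraic Controllers Fail

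For a binary word $\beta=\beta_1\dots\beta_h$, let $n(\beta)$ be the integer with binary expansion $1\beta_1\dots\beta_h$.

**Lemma 2.** *There is a computable $\chi:\mathbb N\to\{0,1\}$ with the following property. For all semialgebraic maps $\Phi_0,\Phi_1:\mathbb R^{n_\omega}\to\mathbb R^{n_\omega}$ and every semialgebraic set $\mathcal A\subseteq\mathbb R^{n_\omega}$, there is an $h\ge1$ such that every $\omega$ misclassifies some $\beta\in\{0,1\}^h$. This means that exactly one of the statements*
$$\Phi_{\beta_h}\circ\dots\circ\Phi_{\beta_1}(\omega)\in\mathcal A\qquad\text{and}\qquad\chi(n(\beta))=1$$
*is true.*

*Proof.* Describe the two graphs and $\mathcal A$ by quantifier-free formulas, and replace their real coefficients by a vector $\pi$ of variables. This gives a triple $\varphi_0(\pi,\omega,\omega')$, $\varphi_1(\pi,\omega,\omega')$, $\varphi(\pi,\omega)$ of formulas with integer coefficients. For any such triple and any $\beta\in\{0,1\}^h$, consider the condition
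$$\exists\,\omega_1,\dots,\omega_h:\quad\bigwedge_{l=1}^h\varphi_{\beta_l}(\pi,\omega_{l-1},\omega_l)\ \wedge\ \varphi(\pi,\omega_h)$$
on $(\pi,\omega_0)$. It has $O(h)$ quantified variables and $O(h)$ polynomials of bounded degree.

Eliminate the quantifiers in all $2^h$ conditions and count sign patterns, using (F2). As $(\pi,\omega_0)$ varies, only $2^{O(h\log h)}$ of the $2^{2^h}$ truth tables on $\{0,1\}^h$ occur. Hence some table is missing for every large $h$, and the decision procedure in (F2) finds one.

Enumerate all triples. For each, find a missing table for some $h$ larger than all lengths used before, and let it define $\chi$ on $[2^h,2^{h+1})$. Set $\chi=0$ elsewhere. Since the lengths increase, $\chi$ is computable. ∎

### 4.2 Diophantine Certificates

Let Assumption 1 hold. Fix an integer $\Lambda$ such that, at every point of $\Theta$, both $f$ and $g$ have a supporting affine function $\gamma^\top\hat\theta$ with $\|\gamma\|\le\Lambda-1$. Define
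$$\Gamma:=\{\gamma\in\mathbb R^{d+1}\mid\|\gamma\|\le\Lambda,\ \gamma^\top\hat\theta\le g(\theta)\text{ for all }\theta\in\Theta\}.$$

**Lemma 3.** *There are integer polynomials $a(\nu),p(\nu)\in\mathbb Z^{d+1}$ and $b(\nu),c(\nu),Q_0(n,\nu),Q_1(n,\nu)\in\mathbb N$ in the variables $n\in\mathbb N$ and $\nu\in\mathbb N^m$, none depending on $\nu_m$, with the following properties.*

**(P1)** *We have $a(\nu)^\top\hat\theta\le b(\nu)f(\theta)$ for all $\nu$ and $\theta\in\Theta$. For every $\theta\in\Theta$ and $\epsilon>0$, there are $\nu$ and $\gamma\in\Gamma$ with $b(\nu)>0$, $a(\nu)=b(\nu)\gamma$, and $\gamma^\top\hat\theta\ge f(\theta)-\epsilon$.*

**(P2)** *We have $\gamma^\top p(\nu)\le c(\nu)$ for all $\nu$ and $\gamma\in\Gamma$. For every rational $\theta\in\Theta$ and $\epsilon>0$, there is a $\nu$ with $p_0(\nu)>0$, $p(\nu)=p_0(\nu)\hat\theta$, and $c(\nu)\le p_0(\nu)(g(\theta)+\epsilon)$.*

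**(P3)** *We have $\chi(n)=i$ if and only if $Q_i(n,\nu)=0$ for some $\nu$. This $\nu$ can be chosen with $a(\nu)=0$ and $b(\nu)=0$.*

*Proof.* Consider the tuples $(a^+,a^-,b)\in\mathbb N^{2d+3}$ with $b\ge1$ for which $\gamma=(a^+-a^-)/b$ satisfies $\|\gamma\|\le\Lambda$ and $\gamma^\top\hat\theta<f(\theta)$ on $\Theta$. They form an enumerable set. Indeed, $f(\theta)-\gamma^\top\hat\theta$ is $2d\Lambda$-Lipschitz, so it is positive on $\Theta$ if and only if it exceeds $2d\Lambda/N$ on the grid $\Theta\cap N^{-1}\mathbb Z^d$ for some $N$.

Let $P$ be the polynomial that (F1) provides for this set. With $e_0=(1,0,\dots,0)^\top$, put
$$a=a^+-a^--P^2\,\mathbf 1^\top(a^++a^-)\,e_0.$$
If $P=0$, the inequality in (P1) holds by definition. If $P\ne0$, then $a^\top\hat\theta\le0$. For the second part of (P1), lower a supporting function of $f$ slightly and make its coefficients rational. The result lies in $\Gamma$, because $f\le g$.

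Next, consider the tuples $(p^+,p^-,c')$ of natural numbers for which $p:=p^+-p^-$ equals $p_0\hat\theta$ with $p_0\ge1$, $\theta\in\Theta$, and $c'>p_0g(\theta)$. They also form an enumerable set, with polynomial $P'$. Then
$$c=c'+\Lambda (P')^2\,\mathbf 1^\top(p^++p^-)$$
satisfies (P2).

Finally, let $Q_i$ be the square of a polynomial for $\chi^{-1}(i)$. Use disjoint blocks of $\nu$ for these constructions, and append one unused variable. Setting the first block to zero gives $a=0$ and $b=0$. ∎

We now linearize these polynomials. Let $\mu(n,\nu)\in\mathbb R^q$ list all monomials up to their largest degree, starting with $1$, and set $\mu_\circ=\mu(1,0)$. There are integer matrices $S_0,S_1,U_1,\dots,U_m$ with
$$\mu(2n+\beta,\nu)=S_\beta\,\mu(n,\nu),\qquad\mu(n,\nu+e_j)=U_j\,\mu(n,\nu).$$
Fix a rational $\rho>0$ such that
$$\rho\|S_\beta\|_{\rm op}\le\frac1{4(m+1)},\qquad\rho\|U_j\|_{\rm op}\le\frac1{4(m+1)}\qquad\text{for all }\beta,j.\tag{2}$$
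In particular, $\rho<1$.

For a polynomial $P$, let $P[\cdot]$ be the linear map with $P[\mu(n,\nu)]=P(n,\nu)$. For a matrix $\zeta\in\mathbb R^{q\times(d+1)}$ with columns $\zeta^0,\dots,\zeta^d$, write
$$a[\zeta]=\sum_{l=0}^da_l[\zeta^l],\qquad b[\zeta]=(b[\zeta^0],\dots,b[\zeta^d])^\top,\qquad\zeta^{00}=1[\zeta^0].$$
For $\zeta=\mu(n,\nu)\xi^\top$, this gives $a[\zeta]=a(\nu)^\top\xi$ and $b[\zeta]=b(\nu)\xi$.

Multiplying $a,b,p,c$ by a common positive rational preserves (P1)–(P3). We can thus assume that
$$|a[\zeta]|+|\gamma^\top b[\zeta]|\le\|\zeta\|,\qquad\|b[\zeta]\|\le\tfrac12\|\zeta\|,\qquad|\gamma^\top p[z]-c[z]|\le\tfrac14\|z\|\tag{3}$$
for all $\zeta$, all $z\in\mathbb R^q$, and all $\|\gamma\|\le\Lambda$.

### 4.3 Construction of the Game

The state of the game is
$$s=(\xi,\zeta,y,z^0,\dots,z^m)\in\mathbb R^{d+1}\times\mathbb R^{q\times(d+1)}\times\mathbb R\times(\mathbb R^q)^{m+1}.$$
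For $\theta\in\Theta$, the game starts at $s(\theta)=(\hat\theta,\ \mu_\circ\hat\theta^\top,\ \chi(1),\ 0,\dots,0)$.

One can think of $\xi$ as a debt. The adversary can collect small portions of it at any price below $f$ by building a certificate in $\zeta$. The controller can repay small portions at any price above $g$ by presenting a certificate in $z^0$, which is audited through $z^1,\dots,z^m$. While debt remains, the controller must report values of $\chi$ in $y$. A controller that cannot do so has to repay everything.

A letter is a pair $(\alpha,i)$, where $i\in\{0,\dots,m\}$ and $\alpha$ is one of the commands ${\sf bit}_0$, ${\sf bit}_1$, ${\sf inc}_1,\dots,{\sf inc}_m$, and ${\sf cash}$. We mark the successor state by a tilde and set
$$Z_{{\sf bit}_\beta}=\rho S_\beta\zeta,\qquad Z_{{\sf inc}_j}=\rho U_j\zeta,\qquad Z_{\sf cash}=\mu_\circ\tilde\xi^\top.$$
Let $\mathbb 1_{\sf cash}$ and $\mathbb 1_{\sf inc}$ equal $1$ for commands of the respective type and $0$ otherwise. The cost $\ell_{(\alpha,i)}(s,\tilde s)$ is the sum of the five terms
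$$\begin{aligned}
\ell^1&=(c[\tilde z^0])_++\mathbb 1_{\sf cash}\,(a[\zeta])_+,\\
\ell^2&=\Lambda\,\big\|\tilde\xi-\xi+p[\tilde z^0]+\mathbb 1_{\sf cash}\,b[\zeta]\big\|_1,\\
\ell^3&=\|\tilde\zeta-Z_\alpha\|,\\
\ell^4&=(m+1)\,\min_{t\ge0}\Big\|z^i-t\mu_\circ-\rho\sum_{j=1}^mU_j\tilde z^j\Big\|,\\
\ell^5&=\mathbb 1_{\sf inc}\,|\tilde y-\rho y|+(y-Q_0[\zeta^0])_++\big((1-Q_1)[\zeta^0]-y\big)_++(\|\xi\|-\xi^0).
\end{aligned}$$
Here, $\xi^0$ is coordinate $0$ of $\xi$. Every summand is non-negative, convex, rational piecewise linear, and zero at the origin. Hence this is a letter game.

### 4.4 Main Result

**Theorem 1.** *For functions $f,g:\Theta\to\mathbb R$, the following statements are equivalent.*

1. *The pair $(f,g)$ satisfies Assumption 1.*
2. *There are an admissible problem and a rational affine map $\iota:\Theta\to\mathbb X$ with $M^\star\circ\iota=f$ and $M^{\rm poly}\circ\iota=g$.*
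3. *There are a delay line problem and an injective rational affine map $\iota:\Theta\to\mathbb X$ with*
$$M^\star\circ\iota=f\qquad\text{and}\qquad J^{\rm sa}\circ\iota=M^{\rm poly}\circ\iota=M^\infty\circ\iota=g.$$

*Proof.* Statement 3 implies Statement 2, which implies Statement 1 by Proposition 1. Now assume Statement 1, apply Lemma 1 to the above game, and set $\iota(\theta)=\iota_0(s(\theta))$. By (1), it suffices to prove that $M^\star\circ\iota=f$, $M^\infty\circ\iota\le g$, and $J^{\rm sa}\circ\iota\ge g$. This is done in four parts. Subscripts $k$ denote time.

**Part I: Upper bounds.** Fix a rational $\theta$ and $\epsilon>0$, and take $\nu^*$ from (P2). For $\tau\in[0,1/4]$, we construct a strategy that keeps $\ell^2=\dots=\ell^5=0$ and maintains
$$\xi_k=\sigma_k\hat\theta,\qquad\zeta_k=t_k\,\mu(n_k,\nu_k)\hat\theta^\top,\qquad y_k=t_k\chi(n_k),\qquad t_k\ge0,\qquad\|\zeta_k\|\le\sigma_k.\tag{4}$$
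This holds initially with $\sigma_0=t_0=1$.

In step $k$, set
$$z^0_{k+1}=\tau\sigma_k\,\mu(1,\nu^*)/p_0(\nu^*).$$
Determine $\xi_{k+1}$ and $\zeta_{k+1}$ by $\ell^2=\ell^3=0$. They have the form (4), which then defines $y_{k+1}$. We obtain
$$\sigma_{k+1}=(1-\tau)\sigma_k-\mathbb 1_{\sf cash}\,t_kb(\nu_k).$$
By (3), $0\le t_kb(\nu_k)\le\sigma_k/2$, so $\sigma_k/4\le\sigma_{k+1}\le(1-\tau)\sigma_k$. A cash command gives $\|\zeta_{k+1}\|=\sigma_{k+1}$. By (2), every other command gives $\|\zeta_{k+1}\|\le\sigma_k/4$. Thus (4) is preserved.

The term $\ell^5$ vanishes. Indeed, an increment leaves $n_k$ unchanged and multiplies $t_k$ by $\rho$. Moreover, $Q_i(n_k,\nu_k)\ge1$ for $i\ne\chi(n_k)$, and $\|\hat\theta\|=1$.

It remains to choose $z^1_{k+1},\dots,z^m_{k+1}$. Inductively, the audited vector $z_k^i$ has the form $t\mu(1,\nu)$ with $t\ge0$ and $\nu\le\nu^*$. If $\nu=0$, set all $m$ vectors to zero. Otherwise, pick $j$ with $\nu_j>0$, set $z^j_{k+1}=\rho^{-1}t\mu(1,\nu-e_j)$, and set the others to zero. Then $\ell^4=0$.

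Each non-zero $z^j_k$ arises from some $z^0_l$ by at most $\|\nu^*\|_1$ consecutive operations of this kind. Hence $\|z^j_k\|\le C\tau(1-\tau)^k$, with $C$ independent of $\tau$. For small $\tau$, all states therefore lie in the unit cube. If also $\tau>0$, the strategy is stabilizing.

By (P1) and (P2), the payment in step $k$ is at most
$$\tau\sigma_k\,(g(\theta)+\epsilon)+\mathbb 1_{\sf cash}\,t_kb(\nu_k)\,f(\theta).$$
The two weights add up to $\sigma_k-\sigma_{k+1}$. So the total cost is at most $f(\theta)$ for $\tau=0$, and at most $g(\theta)+\epsilon$ for $\tau>0$. Lemma 1 and continuity now give $M^\star\circ\iota\le f$ and $M^\infty\circ\iota\le g$ on all of $\Theta$.

**Part II: An accounting inequality.** Fix $\theta\in\Theta$, $\gamma\in\Gamma$, and any strategy with finite cost $V$ from $s(\theta)$. Let the adversary draw each $i_k$ uniformly from $\{0,\dots,m\}$, independently of the past and of $\alpha_k$. The expected total cost is at most $V$.

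The commands are issued in *rounds*. A round consists of some number $h$ of bit and increment commands, which lead from $(1,0)$ to a pair $(n,\nu)$, followed by one cash command. We claim that if $a(\nu)=b(\nu)\gamma$ in every round, then
$$\gamma^\top\hat\theta\ \le\ V+\liminf_{N\to\infty}\mathbb E\,\gamma^\top\xi_N.\tag{5}$$

Let $\mathcal K$ be the closed convex cone generated by the vectors $\mu(1,\nu)$, $\nu\in\mathbb N^m$, and set $\delta_k=\sum_{j=0}^m\operatorname{dist}(z^j_k,\mathcal K)$. Since $\mu_\circ\in\mathcal K$ and $U_j\mathcal K\subseteq\mathcal K$, the bound (2) gives
$$(m+1)\operatorname{dist}(z_k^{i_k},\mathcal K)\le\ell^4_k+\tfrac14\delta_{k+1}.$$
As $i_k$ is independent of $s_k$, it follows that
$$\mathbb E\,\delta_k\le\mathbb E\,\ell^4_k+\tfrac14\mathbb E\,\delta_{k+1}.\tag{6}$$

The linear function $\gamma^\top p[\cdot]-c[\cdot]$ is non-positive on $\mathcal K$ by (P2), and it is $\frac14$-Lipschitz by (3). Consequently,
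$$\gamma^\top(\xi_k-\xi_{k+1})\le\ell^2_k+c[z^0_{k+1}]+\tfrac14\delta_{k+1}+\mathbb 1_{\sf cash}\,\gamma^\top b[\zeta_k].\tag{7}$$

Consider a round that starts at time $l$ and has its cash command at time $k=l+h$. By (2),
$$\big\|\zeta_k-\rho^h\mu(n,\nu)\xi_l^\top\big\|\ \le\ E_l:=\sum_{j=l-1}^{k-1}\ell^3_j,\tag{8}$$
where $\ell^3_{-1}:=0$. Together with (3) and $a(\nu)=b(\nu)\gamma$, this yields
$$\gamma^\top b[\zeta_k]\le a[\zeta_k]+E_l,\qquad\rho^hb(\nu)\,\gamma^\top\xi_l\le a[\zeta_k]+E_l.\tag{9}$$

The sums $E_l$ of different rounds involve disjoint times. Add (6) and the expectation of (7) over $k<N$, and use the first inequality in (9). Since $\delta_0=0$, we find
$$\gamma^\top\hat\theta+\tfrac12\sum_{k<N}\mathbb E\,\delta_k\ \le\ V+\mathbb E\,\gamma^\top\xi_N+\tfrac12\mathbb E\,\delta_N.$$
The right side is bounded, because the states lie in the unit cube. Thus $\mathbb E\,\delta_N\to0$, and (5) follows.

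**Part III: Every controller pays at least $f$.** Take $\nu$ and $\gamma$ from the second part of (P1). Let every round consist of the $h=\|\nu\|_1$ increments leading to $\nu$, followed by a cash command. Summing the second inequality in (9) over the starting times $l$ of the rounds gives
$$\rho^hb(\nu)\sum_l\mathbb E\,(\gamma^\top\xi_l)_+\le V.$$
The limit inferior in (5) is therefore at most zero, and $V\ge f(\theta)-\epsilon$. Lemma 1 and Proposition 1 imply $M^\star\circ\iota\ge f$.

**Part IV: Every semialgebraic controller pays at least $g$.** Let the strategy be semialgebraic, and choose $\gamma\in\Gamma$ with $\gamma^\top\hat\theta=g(\theta)$. Apply Lemma 2 to the transition maps of the letters $({\sf bit}_0,0)$ and $({\sf bit}_1,0)$ and to the set
$$\mathcal A=\{\omega\mid y>\zeta^{00}/2\}.$$
Call the resulting word length $h_1$. For each of the finitely many words $\beta$ of this length, choose a witness $\nu(\beta)$ for the value $\chi(n(\beta))$ as in (P3), with $a=0$ and $b=0$. By increasing the unused coordinate, we can assume that all these witnesses have the same coordinate sum $h_2$.

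At the start $l$ of a round, the adversary picks the first word $\beta$ that $\omega_l$ misclassifies. It issues the bits of $\beta$, then the increments leading to $\nu(\beta)$, and then a cash command. All rounds have the same length, and (5) applies.

Let $\eta$ be the total cost of this round and of the step preceding it, if there is one. Consider the event that $i_k=0$ during all $h_1$ bit commands. It has probability $(m+1)^{-h_1}$ and is independent of $\xi_l$. On this event, the misclassification takes place.

Write $t=\rho^{h_1}\xi_l^0$, $n=n(\beta)$, and $\nu=\nu(\beta)$. Let $j=l+h_1$ be the time after the bits, and let $k=j+h_2$ be the time of the cash command. The estimate leading to (8) and the first summand of $\ell^5$ give
$$|\zeta_j^{00}-t|\le\eta,\qquad\|\zeta_k^0-\rho^{h_2}t\,\mu(n,\nu)\|\le\eta,\qquad|y_k-\rho^{h_2}y_j|\le\eta.$$
There are two cases, in which the constant $C$ depends only on $Q_0$ and $Q_1$.

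- If $\chi(n)=0$, then $y_j>\zeta_j^{00}/2$ and $Q_0(n,\nu)=0$. Hence $y_k-Q_0[\zeta^0_k]\ge\rho^{h_2}t/2-C\eta$.
- If $\chi(n)=1$, then $y_j\le\zeta_j^{00}/2$ and $Q_1(n,\nu)=0$. Hence $(1-Q_1)[\zeta_k^0]-y_k\ge\rho^{h_2}t/2-C\eta$.

In either case, the left side is at most $\ell^5_k\le\eta$. In addition, $\|\xi_l\|-\xi_l^0\le\ell^5_l\le\eta$. On the event considered, we therefore have $\|\xi_l\|\le C'\eta$, where $C'$ is the same for all rounds.

Each step contributes to $\eta$ in at most two rounds. Taking expectations and summing over the rounds gives
$$(m+1)^{-h_1}\sum_l\mathbb E\,\|\xi_l\|\le2C'V.$$
Thus (5) yields $V\ge g(\theta)$. By Lemma 1, $J^{\rm sa}\circ\iota\ge g$, which completes the proof. ∎

**Remark 1.** The construction is effective. The delay line problem and $\iota$ can be computed from $\Lambda$ and from the programs that enumerate the bounds on $f$ and $g$.

**Remark 2.** The proof of [12, Lemma 2] asserts that value iteration has the same limit for every terminal robust CLF. Theorem 1 shows that this step needs a further hypothesis, since the terminal costs $M^\star$ and $M_0$ lead to $f$ and $g$. For admissible problems, the existence of a smallest robust CLF that solves the HJB equation is unaffected, by Proposition 1. Multiple solutions of Bellman equations are studied in general in [3].

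## 5 Consequences for Control Design

### 5.1 Explicit Controllers and Invariant Sets

For a delay line problem, $Z=\{x\in\mathbb X\mid L(x)=0\}$ is a rational polytope with the origin in its interior. The cost of a controller is its worst-case accumulated violation of the constraint $x\in Z$. Choosing $f=0$ and $g=1$ in Theorem 1 gives the following result.

**Corollary 1.** *There are a delay line problem and a rational initial state from which some state feedback keeps the state in $Z$ forever, for all disturbances. From the same state, every semialgebraic controller has a worst-case accumulated violation of at least $1$.*

In particular, more regions, neurons, memory states, or prediction steps do not make the loss tend to zero. The bound also applies to every semialgebraic robust CLF, since such a CLF induces a semialgebraic feedback. Passing from piecewise affine to piecewise quadratic or sum-of-squares certificates therefore does not help.

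**Corollary 2.** *For a non-empty compact convex set $C\subseteq\Theta$, the following statements are equivalent.*

1. *The function $\operatorname{dist}(\cdot,C)$ is lower semicomputable.*
2. *The set $C$ is the preimage in $\Theta$, under a rational affine map, of the maximal robust control invariant set of a linear system with rational polytopic data.*

*In this case, the system can be taken to be a delay line for which no semialgebraic controller robustly satisfies the constraints from any point of the image of $C$.*

*Proof.* Assume Statement 1, and apply Theorem 1 with $f=\operatorname{dist}(\cdot,C)$ and $g=f+1$. The maximal robust control invariant subset of $Z$ is the zero set of $M^\star$, and $J^{\rm sa}\circ\iota\ge1$.

Conversely, under Statement 2, $C$ is the decreasing intersection of the preimages of the $N$-step robustly feasible sets. These are computable rational polytopes, whose distance functions increase to that of $C$. ∎

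### 5.2 Verification of Accuracy

**Corollary 3.**

1. *Fix a rational $\epsilon\in(0,1)$. No algorithm, given a delay line problem, a rational state $x$, and a rational polyhedral robust CLF $M$, distinguishes the case $M(x)-M^\star(x)\le\epsilon$ from the case $M(x)-M^\star(x)\ge1$.*
2. *There are a delay line problem and a rational state $x$ for which neither $M^\star(x)$ nor $M^{\rm poly}(x)$ is a computable real number.*

*Proof.* Given a Turing machine, let $g=1$, and let $f=1$ if the machine halts and $f=0$ otherwise. By Remark 1, the associated problem and $x=\iota(0)$ can be computed. Iterate $\mathcal T$ until $M=\mathcal T^NM_0$ satisfies $M(x)\le1+\epsilon$. This terminates, since $M^\infty(x)=1$. The error of $M$ at $x$ is at most $\epsilon$ if the machine halts, and at least $1$ otherwise.

For the second statement, let $\Omega$ be the sum of $4^{-e}$ over the indices $e\ge1$ of halting machines. This number is lower semicomputable but not computable. Take $f=\Omega$ and $g=1-\Omega$. ∎

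Thus, in general, one can compute neither the error of a CLF nor the improvement that further template refinement could bring.

### 5.3 Conditions That Exclude a Gap

The next proposition adapts familiar arguments, compare [15,20], to delimit the problems in which a gap can occur.

**Proposition 2.** *Let an admissible problem satisfy one of the following conditions.*

1. *We have $L(x,u)>0$ for all $x\in\mathbb X\setminus X_{\sf s}$ and $u\in\mathbb U$.*
2. *For some $\alpha\in(0,1]$, every $x\in X_\alpha$ has an input $u\in\mathbb U$ with $L(x,u)=0$ and all successors in $X_{\lambda\alpha}$.*

*Then $M^\star=J^{\rm sa}=M^{\rm poly}$, and this function can be computed to any accuracy.*

*Proof.* Under the first condition, $M_0$ and $\mathcal T0$ are piecewise affine on $\mathbb X$, and the first vanishes wherever the second does. Comparing them at the vertices of a common triangulation gives $M_0\le C\,\mathcal T0$ for some $C$.

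Let $\bar M$ be the maximum of $M_0$ on $\mathbb X$. Along every trajectory of an optimal controller for $\mathcal T^N0$, some stage costs at most $\bar M/N$. Switching to the feedback of $M_0$ at the first such stage shows that $\mathcal T^NM_0\le\mathcal T^N0+C\bar M/N$. Hence $M^\infty=M^\star$.

Under the second condition, define for $t\in[0,1]$
$$W_t(x)=\inf\{tM^\star(x')\mid x=tx'+(1-t)x'',\ x'\in\mathbb X,\ x''\in X_{\lambda\alpha}\}.$$
Then $W_0=I_{X_{\lambda\alpha}}$ is a polyhedral robust CLF. For $x'\in\mathbb X$ and $x''\in X_\alpha$, combining an optimal input at $x'$ with the cost-free input at $x''$ gives
$$\mathcal TW_t\big(tx'+(1-t)x''\big)\le tM^\star(x').$$
With $\vartheta=\alpha(1-\lambda)/(1-\lambda\alpha)>0$, we have $X_\alpha=\vartheta\mathbb X\oplus(1-\vartheta)X_{\lambda\alpha}$. It follows that $\mathcal TW_t\le W_{t+(1-t)\vartheta}$.

Thus $M^{\rm poly}\le\mathcal T^NW_0\le W_{t_N}$ with $t_N=1-(1-\vartheta)^N$. In particular, $M^{\rm poly}(t_Nx+(1-t_N)x_{\sf s})\le M^\star(x)$ for $x\in\mathbb X$ and $x_{\sf s}\in X_{\sf s}$. Continuity gives $M^{\rm poly}\le M^\star$.

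In both cases, Proposition 1 shows that the common function is lower and upper semicomputable. ∎

**Remark 3.** Replacing $L$ by $L+\epsilon\operatorname{dist}(x,X_{\sf s})$ enforces the first condition, and replacing it by $(L-\epsilon)_+$ enforces the second. The gap is therefore removed by arbitrarily small changes of the stage cost. It belongs to costs whose zero set extends beyond the target without providing a margin around it. Such costs are allowed in [12], and they arise, for example, when soft state constraints are combined with a penalty on the input.

## 6 Conclusions

This paper has characterized the pairs formed by the min-max infinite horizon cost and the best polyhedral CLF bound of a constrained linear system. Every pair compatible with order, convexity, Lipschitz continuity, and one-sided computability occurs for a stable plant with one input and one disturbance. For this plant, the CLF bound is also the infimal cost of all semialgebraic controllers. Hence linearity, convexity, and robust contractivity do not by themselves guarantee that explicit controllers approach the optimal performance, or that their loss can be estimated. An additional hypothesis, such as one of those in Proposition 2, is needed.

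The plants constructed here have many states, and the smallest dimension in which Corollary 1 holds is left open. So is its extension to controllers with transcendental nonlinearities.
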